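# The Price of Not Levelling Down in Max-Min Fair Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the max-min fair multi-player bandit, $N$ players share $K$ arms for $T$ rounds, and regret is measured on the worst-off player alone. This paper asks what learning costs everybody else. We define the *Pareto loss* of a round as the average reward that could be added without hurting any player, and we study the best max-min regret among policies whose total Pareto loss is at most $D$. Up to a factor $K^{o(1)}\sqrt{\log T}$, the smallest feasible $D$ is $\sqrt{KT}$, and the best regret is

$$T\sqrt{K/D}+\min\{NT/\sqrt D,\ N^{1/3}T^{2/3}\}.$$

This holds along the whole frontier when $K=O(N)$, and for every $K$ when $D\ge T/N$. In particular, for many players and long horizons, a policy with regret of order $\sqrt{(N^2+K)T}$ must waste a constant amount of reward per player per round on some instance. The upper bound comes from a randomized fair budgeting algorithm, which keeps each player's reward floor away from her unknown means.

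## 1. Introduction

In the multi-player multi-armed bandit (MP-MAB) problem, several players repeatedly choose among common arms, such as radio channels. Players value the arms differently, and colliding players earn nothing. Max-min fairness asks for a matching that maximizes the smallest expected reward (Bistritz et al., 2020). Wang, Zhang and Li (2025) obtained the regret bound $O((N^2+K)\log T/\Delta)$ for this objective, where $\Delta$ is the gap below the max-min value, together with a matching lower bound for small gaps.

This regret says nothing about players above the max-min value. A policy may lower their rewards without helping anyone, at no charge. Borrowing a term from ethics, we call this *levelling down* (Parfit, 1997). With known means it is never necessary, because some max-min matching is Pareto efficient. With unknown means, the lower bound of Wang et al. suggests a difficulty: testing one player-arm pair can force many other players to change arms. This raises a question. *Must an optimal fair learner level down, and how much regret does it cost to avoid doing so?*

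Let $R^*(D)$ be the minimax regret of policies with Pareto loss at most $D$. For $K=O(N)$ and $T\ge N^4$, the answer has three regimes, given here up to a factor $K^{o(1)}\sqrt{\log T}$.

| Allowed Pareto loss $D$ | Best max-min regret $R^*(D)$ |
|---|---|
| $\sqrt{NT}$ to $N^{1/3}T^{2/3}$ | $T\sqrt{N/D}$ |
| $N^{1/3}T^{2/3}$ to $N^{4/3}T^{2/3}$ | $N^{1/3}T^{2/3}$ |
| $N^{4/3}T^{2/3}$ to $T$ | $NT/\sqrt D$ |

Each objective can be learned at rate $\sqrt T$ alone, but the two together require $T^{2/3}$. The frontier also has a plateau, on which allowing $N$ times more waste does not improve the regret.

The main difficulty is the upper bound. Pareto loss is discontinuous in the means: an arbitrarily small change in one player's mean can permit a trade that is worth a constant to all the others. Estimating the means accurately and then committing to an empirically efficient matching therefore does not suffice.

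**Our Contribution.**

1. In Section 3, we give the Randomized Fair Budgeting (RFB) algorithm. Given estimates of accuracy about $\rho$, it plays only $O(\rho\log N)$-fair matchings, with Pareto loss about $K/\rho^2+\sqrt{KT}$. There is no polynomial factor in $N$.
2. In Section 4, we prove lower bounds that match when $K=O(N)$ or $D\ge T/N$. In the remaining range they are within a further factor $\sqrt{K/N}$.
3. We deduce that rate-optimal fair learning forces linear Pareto loss (Corollary 4.3).

**Related Work.** Max-min MP-MAB is studied by Bistritz et al. (2020), Shi et al. (2021), Leshem (2025) and Wang et al. (2025). Their regret bounds concern the worst-off player only. We use two ideas of Wang et al.: covering the surviving pairs by $N^2+K$ matchings, and building a bottleneck that admits one cheap test per round.

Rates of $T^{2/3}$ are known for a single learner with several objectives. Sinha et al. (2021) prove a $\tilde\Theta(K^{1/3}T^{2/3})$ rate for bandits with cost subsidy. Our lower bounds share their mechanism, in which information about one objective is paid for in the other. Hüyük and Tekin (2019) obtain $\tilde O(T^{2/3})$ for lexicographic bandits, with a factor proportional to the number of actions. The Pareto regret of Drugan and Nowé (2013) measures how much *all* coordinates can improve at once. Here it is at most the max-min regret, so it does not detect levelling down. Baek and Farias (2021) and Xu et al. (2026) study who bears the cost of exploration in grouped bandits and under serial dictatorship. To our knowledge, the frontier above has not been studied.

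Our algorithm draws on optimism for semi-bandits (Kveton et al., 2015), exponential prices (Awerbuch et al., 1993), random thresholds (Bubeck et al., 2021), and localization by increasing penalties (Feldman et al., 2020). The new ingredient is the budgeting step, which moves thresholds adaptively while keeping their distribution spread out.

## 2. Preliminaries

Let $3\le N\le K\le T$. In round $t$, player $i$ selects arm $k_i(t)$. If she is alone there, she observes an independent 1-sub-Gaussian reward with mean $\mu_{i,k_i(t)}\in[0,1]$. Otherwise she receives zero. Let $u_i(t)$ be her expected reward given the selections.

A matching $m$ assigns distinct arms $m_i$ to all players. Put $\gamma(m)=\min_i\mu_{i,m_i}$ and $\gamma^*=\max_m\gamma(m)$. The regret and Pareto loss of round $t$ are

$$r(t)=\gamma^*-\min_i u_i(t),\qquad \ell(t)=\max_{m:\ \mu_{i,m_i}\ge u_i(t)\ \forall i}\ \frac1N\sum_i\big(\mu_{i,m_i}-u_i(t)\big).$$

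The maximum is over a nonempty set, since colliding players can be reassigned. Both quantities lie in $[0,1]$, and $\ell(t)=0$ exactly when the outcome is Pareto efficient.

On an instance $\nu$, let $R(T)=\mathbb E\sum_t r(t)$ and $W(T)=\mathbb E\sum_t\ell(t)$. Define

$$R^*(D)=\inf\Big\{\sup_\nu R(T):\ \text{policies with }\sup_\nu W(T)\le D\Big\},$$

$$F(D)=T\sqrt{K/D}+\min\{NT/\sqrt D,\ N^{1/3}T^{2/3}\}.$$

Policies know $T$, and players share observations and randomness. The lower bounds therefore also hold for decentralized players. Remark 2 treats communication for the upper bound. Logarithms are natural unless a base is shown.

## 3. Randomized Fair Budgeting Algorithm

A matching that maximizes total reward subject to a reward floor for each player is Pareto efficient. A learner, however, cannot tell whether an arm close to a floor lies above or below it. RFB therefore seeks floors with two properties: few arms lie near them, and violating them slightly gains little.

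The inputs are a tolerance $\rho\in(0,1]$ and a mode, *safe* or *fast*. Set

$$J=\lceil\sqrt{\log K}\rceil,\quad \Lambda=e^{7J},\quad \varepsilon_j=\Lambda^{-j},\quad \lambda_j=6^j,\quad H=40\Lambda,\quad G=H+1,$$

and let $L=64\log T$ and $\theta=\rho\log(110N)$.

For a pair with $n\ge1$ samples, take the mean of its first $n'=2^{\lfloor\log_2n\rfloor}$ samples. Add and subtract $\sqrt{8\log T/n'}$, and project onto $[0,1]$, to obtain $\mathrm{UCB}_{i,k}$ and $\mathrm{LCB}_{i,k}$. The width $w_{i,k}$ of this interval is at most $\sqrt{L/n}$. Samples are never discarded.

**Algorithm 1** Randomized Fair Budgeting (stopped after $T$ rounds)

1. Run the elimination phase to obtain $\mathcal P$ and $\hat\gamma$.
2. Start an *attempt*. Draw $U$ uniformly from $[0,1]$, and set $v=0$ and $y_i=e^U/N$ for all $i$.
3. For $j=0,\dots,J-1$, run exploration phase $j$ and then budgeting phase $j$.
4. Run the commitment phase. If it calls a restart, return to Line 2.

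### 3.1. Elimination Phase

Initially $\mathcal P$ contains all pairs. In epoch $p=1,2,\dots$, choose a matching $m^0\subseteq\mathcal P$ and cover $\mathcal P$ as follows.

- *Arms outside $m^0$.* For each of $K$ shifts $h$, player $i$ takes arm $k\equiv i+h\pmod K$ if $k$ is unused by $m^0$ and $(i,k)\in\mathcal P$. Otherwise she keeps $m_i^0$.
- *Arms of $m^0$, safe mode.* For each pair of $\mathcal P$ on these arms, take a matching inside $\mathcal P$ that contains it. This uses at most $N^2$ matchings.
- *Arms of $m^0$, fast mode.* Take the $N$ cyclic shifts of $m^0$, even if they leave $\mathcal P$.

Play each of these matchings $\lceil L4^p\rceil$ times. Set $\hat\gamma=\max_{m\subseteq\mathcal P}\min_i\mathrm{LCB}_{i,m_i}$. Replace $\mathcal P$ by the union of the matchings $m\subseteq\mathcal P$ with $\min_i\mathrm{UCB}_{i,m_i}\ge\hat\gamma-\theta$. Stop after the first epoch with $2^{-p}\le\rho/(8G)$.

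From then on $\mathcal P$ and $\hat\gamma$ are fixed, and every pair in $\mathcal P$ satisfies

$$\omega_{i,k}:=w_{i,k}/\rho\le 1/(8G).\tag{1}$$

### 3.2. Exploration Phase

Define the *price* of a pair by

$$z_{i,k}=\tfrac1N\exp\big((\hat\gamma-\mu_{i,k})/\rho\big).$$

A *budget* $y_i$ then represents a reward floor, namely the constraint $z_{i,k}\le y_i$. The average reward and the overspending of a matching are

$$a(m)=\frac1N\sum_i\mu_{i,m_i},\qquad c_y(m)=\sum_i(z_{i,m_i}-y_i)_+.$$

Superscripts $+$ and $-$ denote the largest and smallest values allowed by the current confidence intervals. In particular, $z^+_{i,k}=e^{\omega_{i,k}}z^-_{i,k}$. The uncertainty of a matching is

$$\beta(m)=a^+(m)-a^-(m)+c_y^+(m)-c_y^-(m).$$

In each round of exploration phase $j$, the players play any $m\subseteq\mathcal P$ satisfying

$$a^+(m)+\lambda_jH\beta(m)\ \ge\ v+2\lambda_j\big(c_y^-(m)+\varepsilon_j\big).\tag{2}$$

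The phase ends when no such matching exists.

### 3.3. Budgeting Phase

This phase takes no rounds. Using the current intervals, compute a path $(s(\tau),v(\tau))$ for $\tau\in[0,1]$, starting from $s_i=\varepsilon_j/N$ and the current $v$. Each $s_i$ grows according to $ds_i/d\tau=s_i$. Whenever some $m\subseteq\mathcal P$ satisfies

$$a^-(m)\ \ge\ v(\tau)+\lambda_{j+1}\big(c^+_{y+s(\tau)}(m)+\varepsilon_{j+1}/2\big),\tag{3}$$

*purchase* it by setting

$$s_i\leftarrow\max\{s_i,\ z^+_{i,m_i}-y_i\}\quad\text{for all }i,\qquad v(\tau)\leftarrow a^-(m).$$

Ties are broken by a fixed rule. Purchases at time $\tau$ continue until (3) fails for every matching. Each purchase raises $v(\tau)\le1$ by at least $\lambda_{j+1}\varepsilon_{j+1}/2$, so there are finitely many.

Finally, draw a fresh uniform $U\in[0,1]$ and replace $(y,v)$ by $(y+s(U),v(U))$.

### 3.4. Commitment Phase

In each round, play a matching that maximizes $a^+(m)$ among those $m\subseteq\mathcal P$ with $c_y^-(m)=0$. If there is none, play any matching in $\mathcal P$.

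Call a restart after the round if, when $m$ was chosen, some player had both $z^+_{i,m_i}>y_i$ and $\omega_{i,m_i}<N\varepsilon_J$.

### 3.5. Analysis and Discussion

The following results are proved in Appendix B.

**Theorem 3.1.** *There is a factor $\Gamma=e^{O(J\log J)}=K^{o(1)}$, depending only on $K$, with the following property. Let $\kappa=N^2+K$ in safe mode and $\kappa=K$ in fast mode. On every instance, RFB satisfies*

$$W(T)\le\Gamma\Big(\frac{\kappa\log T}{\rho^2}+\sqrt{KT\log T}\Big),$$

$$R(T)\le\Gamma\Big(\rho T+\frac{\kappa\log T}{\rho}+\mathbb 1\{\text{fast}\}\frac{N\log T}{\rho^2}\Big).$$

**Corollary 3.2.** *If $2\Gamma\sqrt{KT\log T}\le D\le T$, then $R^*(D)\le5\Gamma^{3/2}\sqrt{\log T}\,F(D)$.*

*Remark 1.* Purchases remove the profitable violations of the floors. Used alone, they would place floors right next to the means of the purchased arms. Multiplicative growth and random stopping give each displacement $s_i$ a density at most $1/s_i$, whatever purchases occur. This costs only a constant factor in the bound on the total displacement.

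*Remark 2.* The intervals change at most $NK(1+\log_2T)$ times, at moments that all players can compute. Suppose players share a random seed and can exchange all estimates in $N$ rounds, the latter as assumed by Wang et al. (2025). Then RFB runs without a server, at an additive cost of $O(N^2K\log T)$ in both bounds.

## 4. Regret Lower Bound

**Theorem 4.1.** *There is a universal $c>0$ such that the following hold, already for Bernoulli rewards.*

*(a) Every policy has $\sup_\nu W(T)\ge\sqrt{KT}/64$.*

*(b) Let $K\le D\le T$ and $K_D=\max\{N,\ K\min\{1,ND/T\}\}$. Then*

$$R^*(D)\ge c\Big(T\sqrt{K_D/D}+\min\{NT/\sqrt D,\ N^{1/3}T^{2/3}\}\Big).$$

The bound in (b) is $\Omega(F(D))$ when $K=O(N)$ or $D\ge T/N$. We describe the main instance here and complete the proof in Appendix C.

Let $n=\lfloor N/3\rfloor\ge N/5$ and $\Delta\in(0,1/4]$. Take disjoint arm sets $\mathcal A$ and $\mathcal B$ of sizes $n-1$ and $n$, and further arms $h_0,\dots,h_n$.

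- Each of $n$ *testers* has mean $1$ on $\mathcal A$, mean $1/2$ on $h_n$, and mean $1/2-\Delta$ on $\mathcal B$.
- Each of $n$ *owners* has mean $1$ on $\mathcal B$ and mean $3/4$ on $h_0$.
- For $j=1,\dots,n$, *bystander* $j$ has mean $1$ on $h_{j-1}$ and mean $3/4$ on $h_j$.
- Each remaining player has mean $1$ on a private arm.

All other means are zero. Some tester must be outside $\mathcal A$, and $\gamma^*=1/2$.

Call the $n^2$ pairs between testers and $\mathcal B$ *probes*. Raising any one probe to $1/2+\Delta$ raises $\gamma^*$ to $1/2+\Delta$. Indeed, its tester takes it, an owner moves to $h_0$, and every bystander moves one step. Let $x(t)$ be the number of probes played without collision in round $t$.

*Claim 1.* On this instance, $x(t)\le4N\ell(t)$ and $x(t)\le20\ell(t)+2nr(t)$.

*Proof.* Some tester has $u_i(t)\le1/2$. There is a matching that gives her $h_n$ and gives every other player mean $1$. It hurts nobody, so

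$$N\ell(t)\ge\sum_i(1-u_i(t))-\tfrac12.\tag{4}$$

Suppose $x=x(t)\ge1$. Then $x$ testers receive at most $1/2$, and at least $x$ owners receive at most $3/4$. Hence $N\ell(t)\ge3x/4-1/2\ge x/4$.

If some player receives zero, then $r(t)=1/2$ and $x\le n=2nr(t)$. Otherwise all owners sit alone on arms of $\mathcal B\cup\{h_0\}$. This forces $x=1$ and puts an owner on $h_0$. By induction, bystander $j$ is on $h_j$ for every $j$. Then (4) gives $\ell(t)\ge n/(4N)\ge1/20$. $\square$

The next lemma, proved in Appendix D, shows that probes must be played. Here $N_{i,k}$ counts the collision-free plays of $(i,k)$.

**Lemma 4.2.** *Let $\nu$ be a Bernoulli instance with $\gamma^*=1/2$ and $\mu_{i,k}=1/2-\Delta$, where $0<\Delta\le1/4$. Suppose that raising this mean to $1/2+\Delta$ gives an instance $\nu'$ with max-min value $1/2+\Delta$. Then every policy satisfies*

$$R_\nu(T)+R_{\nu'}(T)\ge\frac{T\Delta}{4}\exp\big(-16\Delta^2\,\mathbb E_\nu N_{i,k}\big).$$

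Theorem 4.1 has the following consequence for the gap-free counterpart of the rate of Wang et al.

**Corollary 4.3.** *There are universal $C,c'>0$ with the following property. Let $A\ge1$ and $T\ge CA^6(N^4+K)$, and suppose that $K\le N^2$ or $N\ge CA^2$. Then every policy with $\sup_\nu R(T)\le A\sqrt{(N^2+K)T}$ has $\sup_\nu W(T)\ge c'T/A^2$.*

*Remark 3.* The conflict also appears on a fixed instance. For a policy whose regret is $T^{o(1)}$ on every instance, Lemma 4.2 and Claim 1 give

$$20W(T)+2nR(T)\ge(1-o(1))\,\frac{n^2\log T}{16\Delta^2}.$$

For sufficiently small $\Delta$, regret $O((N^2+K)\log T/\Delta)$ therefore forces Pareto loss $\Omega(N^2\log T/\Delta^2)$.

## 5. Conclusion

Max-min fairness and Pareto efficiency are compatible when the means are known, but they conflict while the means are being learned. This paper determines their trade-off when $K=O(N)$ or $D\ge T/N$, up to a factor $K^{o(1)}\sqrt{\log T}$.

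Two questions remain open. The first is whether this factor can be made polylogarithmic. The second is the frontier for $K\gg N$ and $D\ll T/N$, where our bounds may differ by a further $\sqrt{K/N}$.

## References

- Awerbuch, B., Azar, Y., and Plotkin, S. Throughput-competitive on-line routing. FOCS, 1993.
- Baek, J. and Farias, V. F. Fair exploration via axiomatic bargaining. arXiv:2106.02553, 2021.
- Bistritz, I., Baharav, T. Z., Leshem, A., and Bambos, N. My fair bandit: Distributed learning of max-min fairness with multi-player bandits. ICML, 2020.
- Bubeck, S., Budzinski, T., and Sellke, M. Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. COLT, 2021.
- Drugan, M. M. and Nowé, A. Designing multi-objective multi-armed bandits algorithms: A study. IJCNN, 2013.
- Feldman, V., Koren, T., and Talwar, K. Private stochastic convex optimization: Optimal rates in linear time. STOC, 2020.
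- Hüyük, A. and Tekin, C. Lexicographic multiarmed bandit. arXiv:1907.11605, 2019.
- Kveton, B., Wen, Z., Ashkan, A., and Szepesvári, C. Tight regret bounds for stochastic combinatorial semi-bandits. AISTATS, 2015.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Leshem, A. Near-optimal privacy-preserving learning for max-min fair multi-agent bandits. 2025. arXiv:2306.04498.
- Parfit, D. Equality and priority. *Ratio*, 10(3), 1997.
- Shi, C., Xiong, W., Shen, C., and Yang, J. Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization. NeurIPS, 2021.
- Sinha, D., Sankararaman, K. A., Kazerouni, A., and Avadhanula, V. Multi-armed bandits with cost subsidy. AISTATS, 2021.
- Wang, Z., Zhang, Z., and Li, S. Optimal algorithm for max-min fair bandit. ICML, 2025.
- Xu, L., Ma, G., Weng, P., and Xia, Z. Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963, 2026.

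# Appendix

## A. Notation

Within an attempt, *level $j<J$* means exploration phase $j$, and *level $J$* means the commitment phase. Note that $J\ge2$.

| Symbol | Meaning |
|---|---|
| $(y^j,v^j)$ | Values of $(y,v)$ at level $j$ |
| $\mathcal E$ | Event that every confidence interval contains its mean at all times |
| $z_i,\ z_i^\pm,\ \omega_i$ | Values for player $i$'s pair in the matching under discussion |
| $\bar w$ | Average width $a^+(m)-a^-(m)$ of that matching |
| $d_i$ | $\lvert\log(z_i/y_i)\rvert$ |
| $q$ | $35J^2$ |
| $\lVert g\rVert$ | $\int_0^9g(x)x^{-2}\,dx$, for measurable $g\ge0$ |

For a round at level $j$, using the intervals from before the round, put

$$\xi=\sum_iy_i\omega_i\,\mathbb 1\big\{d_i\le2,\ \ 144G\omega_i\ge\max(d_i,\varepsilon_j)\big\}.$$

This is the uncertainty of the played pairs that lie close to their floors.

## B. Proof for Section 3

The following lemmas are proved in Appendix D.

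**Lemma B.1.** *We have $\mathbb P(\mathcal E^c)\le2/T$. Elimination lasts $O(\kappa LG^2/\rho^2)$ rounds. On $\mathcal E$:*

- *the final $\hat\gamma$ lies in $[\gamma^*-\rho,\gamma^*]$;*
- *$\mathcal P$ contains every matching with $\gamma(m)\ge\gamma^*-\theta$;*
- *the regret of elimination is at most $\theta T+O(\kappa LG/\rho+\mathbb 1\{\text{fast}\}NLG^2/\rho^2)$.*

**Lemma B.2.** *Budgets always satisfy $y_i\ge1/N$ and $\sum_iy_i\le9$. Every budgeting path satisfies $\sum_i(y_i+s_i(1))\le9$. On $\mathcal E$, the following hold at level $j$.*

*(a) Some $m\subseteq\mathcal P$ has $c_y(m)=0$ and $a(m)\ge v$.*

*(b) Every $m\subseteq\mathcal P$ has $a(m)\le v+\lambda_j(c_y(m)+\varepsilon_j)$.*

**Lemma B.3.** *Condition on the history before an attempt, and fix measurable $g_1,\dots,g_N\ge0$. Then*

$$\mathbb E\sum_ig_i(y_i^j)\le3q^j\max_i\|g_i\|,$$

*where the sum is taken to be zero if level $j$ is not reached.*

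**Lemma B.4.** *On $\mathcal E$, every round after elimination has $r(t)\le\theta$. Unless the round calls a restart, it also has $\ell(t)\le16\lambda_JG(\bar w+\xi)$.*

### B.1. Proof for Theorem 3.1

The event $\mathcal E^c$ contributes at most $2$ to each expectation. The regret bound follows from Lemmas B.1 and B.4. The Pareto loss of elimination is at most its length. It remains to bound the sums of $\bar w$ and $\xi$, and the number of restarts.

*Widths.* Summing $\sqrt{L/n}$ over each pair's plays and applying Cauchy–Schwarz for each player gives $\sum_t\bar w\le2\sqrt{KTL}$.

*Pairs near a floor.* A pair with $n$ samples has $\omega\le\sqrt{L/n}/\rho$. Hence, for any $x>0$, the sum of $\omega\mathbb 1\{\omega\ge x\}$ over its plays is at most $2L/(\rho^2x)$. Budgets are constant within a level, so

$$\sum_{t\text{ at level }j}\xi\le\frac{288GL}{\rho^2}\sum_ig_i(y_i^j),\qquad g_i(x)=x\sum_k\frac{\mathbb 1\{|\log(z_{i,k}/x)|\le2\}}{\max\{|\log(z_{i,k}/x)|,\ \varepsilon_j\}}.$$

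These functions are determined before the attempt starts. Substituting $\log x$ as the variable gives

$$\|g_i\|\le2K\big(1+\log(2/\varepsilon_j)\big)\le qK.$$

By Lemma B.3, the conditional expectation of $\sum\xi$ over one attempt is at most $864(J+1)q^{J+1}GKL/\rho^2$.

*Restarts.* Call an attempt *unlucky* if it reaches level $J$ and $|\log(z_{i,k}/y_i^J)|\le N\varepsilon_J$ for some pair. On $\mathcal E$, a restart requires $z_i^-\le y_i<z_i^+$ and $\omega_i<N\varepsilon_J$, so only unlucky attempts restart.

Apply Lemma B.3 to

$$g_i(x)=\mathbb 1\{x\ge1/N\text{ and }|\log(z_{i,k}/x)|\le N\varepsilon_J\text{ for some }k\},$$

for which $\|g_i\|\le2N^2K\varepsilon_J$. Since $q\le e^{3J}$ and $K\le e^{J^2}$, an attempt is unlucky with conditional probability at most

$$6q^JK^3e^{-7J^2}\le6e^{-J^2}<\tfrac12.$$

Let $E_h$ be the event that attempt $h$ starts and all earlier attempts were unlucky. This event is determined before attempt $h$, and $\mathbb P(E_h)\le2^{1-h}$. On $\mathcal E$, it holds for every attempt that starts. Summing over $h$ therefore at most doubles the bound for one attempt. Restart rounds add at most $2$ to the expected loss.

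Lemma B.4 now gives the theorem with $\Gamma=O\big(6^JG^2(J+1)q^{J+1}\big)=e^{O(J\log J)}$. $\square$

### B.2. Proof for Corollary 3.2

Take $\rho=\sqrt{2\Gamma\kappa\log T/D}$. In fast mode, increase it to $(N\log T/T)^{1/3}$ if that is larger. Whenever $\rho\le1$, Theorem 3.1 gives $W(T)\le D$ and $R(T)\le3\Gamma\rho T$.

The assumed range of $D$ ensures $\rho\le1$ in fast mode. If the safe value of $\rho$ exceeds $1$, its regret bound exceeds $T$ and is met by the fast policy. Taking the better of the two bounds proves the claim. $\square$

## C. Proof for Section 4

We use three standard facts (Lattimore and Szepesvári, 2020, Chapters 14 and 15).

- If two instances differ in one pair, the KL divergence between their histories equals that pair's expected number of samples under the first instance, times its one-sample divergence.
- Pinsker's inequality states that $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P,Q)/2}$.
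- The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.

### C.1. Proof for Theorem 4.1

*(a)* Assign distinct, uniformly random special arms to $\lceil N/2\rceil$ players. These pairs have mean $1/2+\Delta$, where $\Delta=\frac18\sqrt{K/T}$. All other pairs have mean $1/2$. A matching containing all special pairs gives every player her best mean. Thus $N\ell(t)$ is at least $\Delta$ times the number of these players who do not select their special arm.

Fix one such player and the special arms of the others. Her special arm is uniform on $K'\ge(K+1)/2\ge2$ arms. Compare with the instance in which she has no special arm. The one-sample divergence is at most $8\Delta^2/3$. By Pinsker's and Jensen's inequalities, her expected number of selections of the special arm is at most

$$T/K'+T\Delta\sqrt{4T/(3K')}\le3T/4.$$

The average of $W(T)$ over these instances is therefore at least $\Delta T/8=\sqrt{KT}/64$.

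*(b)* Fix a policy with worst-case Pareto loss at most $D$ and worst-case regret $\bar R$. Suppose that, for every $\Delta\in(0,1/4]$, some instance and pair as in Lemma 4.2 have $\mathbb E N_{i,k}\le B$. Choosing $\Delta=\frac14\min\{1,B^{-1/2}\}$ gives

$$\bar R\ge\frac T{88}\min\{1,B^{-1/2}\}.\tag{5}$$

Sum Claim 1 over rounds and average over the $n^2$ probes. This shows that (5) holds with each of

$$B=100D/N\qquad\text{and}\qquad B=500D/N^2+10\bar R/N.$$

The first gives $\bar R=\Omega(T\sqrt{N/D})$, since $D\ge N$. The second gives $\bar R=\Omega\big(T\min\{1,N/\sqrt D,\sqrt{N/\bar R}\}\big)$, and hence

$$\bar R=\Omega\big(\min\{NT/\sqrt D,\ N^{1/3}T^{2/3}\}\big).$$

This proves (b) when $K<2N$.

For $K\ge2N$ we use one more instance. Every player has mean $1$ on the first $N-1$ arms, mean $1/2$ on arm $N$, and mean $1/2-\Delta$ on the remaining arms. The pairs of the last kind are now the probes. There are at least $NK/2$ of them, and each satisfies the hypothesis of Lemma 4.2.

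Inequality (4) holds for the same reason as before, and it gives $x(t)\le1+2N\ell(t)$. Thus (5) holds with $B=2T/(NK)+4D/K$. Since $D\ge K$,

$$\bar R=\Omega\big(\min\{\sqrt{NKT},\ T\sqrt{K/D}\}\big).$$

The three bounds together prove (b). $\square$

### C.2. Proof for Corollary 4.3

Apply Theorem 4.1(b) with $D=\max\{K,\sup_\nu W(T)\}$.

If $K\le N^2$, it gives $c\min\{NT/\sqrt D,\ N^{1/3}T^{2/3}\}\le AN\sqrt{2T}$. If $K>N^2$, it gives $c\min\{T\sqrt{K/D},\ \sqrt{NKT}\}\le A\sqrt{2KT}$.

For large $C$, the hypotheses rule out the second term of each minimum. Hence $D\ge c^2T/(2A^2)$. This exceeds $K$, so $D=\sup_\nu W(T)$. $\square$

## D. Proof for Technical Lemmas

### D.1. Proof for Lemma 4.2

Let $E=\{N_{i,k}\ge T/2\}$. Under $\nu$, every collision-free play of $(i,k)$ costs at least $\Delta$. Under $\nu'$, every other round has the same expected rewards as under $\nu$, so it costs at least $\Delta$. The two regrets therefore sum to at least

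$$\tfrac{T\Delta}2\big(\mathbb P_\nu(E)+\mathbb P_{\nu'}(E^c)\big).$$

The one-sample divergence is $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. The Bretagnolle–Huber inequality finishes the proof. $\square$

### D.2. Proof for Lemma B.1

Each interval fails with probability at most $2T^{-4}$, and there are at most $NK(1+\log_2T)\le T^3$ intervals.

Epoch $p$ uses at most $2\kappa$ matchings, and the last epoch has $2^p\le16G/\rho$. Summing over epochs bounds the length.

After epoch $p$, every pair in $\mathcal P$ has width at most $2^{-p}$. On $\mathcal E$ we have $\hat\gamma\le\gamma^*$, so every matching with $\gamma(m)\ge\gamma^*-\theta$ survives. In particular a max-min matching survives, so $\hat\gamma\ge\gamma^*-2^{-p}$. Every surviving pair then has mean at least $\gamma^*-\theta-2^{1-p}$.

Consequently, a matching inside $\mathcal P$ played in epoch $p$ has regret at most $\theta+2^{2-p}$. Each of the $N$ cyclic shifts in fast mode has regret at most $1$. Summing over epochs gives the regret bound. $\square$

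### D.3. Proof for Lemma B.2

In budgeting phase $j$, let $S(\tau)=\sum_is_i(\tau)$. By (3), a purchase increases $S$ by at most the increase in $v(\tau)$ divided by $\lambda_{j+1}$. Growth multiplies each contribution by at most $e$. Therefore

$$S(\tau)\le e\Big(\varepsilon_j+\frac{v(\tau)-v^j}{\lambda_{j+1}}\Big).\tag{6}$$

Since $0\le v\le1$, the total budget is at most $e+e\sum_{j\ge0}(\Lambda^{-j}+6^{-j-1})<9$, including at the end of any path. Budgets start at or above $1/N$ and only increase within an attempt.

Now assume $\mathcal E$. At level $0$, a max-min matching has all prices at most $1/N$, which gives (a). Statement (b) reduces to $a(m)\le c_y(m)+1$, which is trivial.

Suppose (a) and (b) hold at level $j$. Write $y,v,\lambda,\varepsilon$ for the values at this level, and use primes for level $j+1$. Let $S=S(U)$.

The last matching purchased by time $U$ witnesses (a) at level $j+1$. If none was purchased, the previous witness does. This witness has $c_y(m)\le S$, so (b) gives $v'-v\le\lambda(S+\varepsilon)$. Substituting into (6),

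$$S\le e\varepsilon+\tfrac e6(S+\varepsilon),\qquad\text{so}\qquad S\le7\varepsilon.$$

To prove (b) at level $j+1$, take $m\subseteq\mathcal P$. We may assume $a(m)\ge v$, since $v'\ge v$.

*Case 1: $c_y(m)>9\varepsilon$.* Then

$$c_y(m)+\varepsilon\le6\big(c_y(m)-7\varepsilon\big)\le6c_{y'}(m).$$

Statement (b) at level $j$ gives $a(m)\le v'+\lambda'c_{y'}(m)$.

*Case 2: $c_y(m)\le9\varepsilon$.* Test (2) failed at the end of exploration, and $a^+(m)\ge v$. Hence $\beta(m)\le20\varepsilon/H=\varepsilon'/2$, where $\beta$ is computed at $y$.

The quantity $(z_i^+-y_i)_+-(z_i-y_i)_+$ is nonincreasing in $y_i$. Thus $c^+_{y'}(m)-c_{y'}(m)\le c_y^+(m)-c_y^-(m)$. Since (3) fails at time $U$,

$$a(m)\le\bar w+v'+\lambda'\big(c^+_{y'}(m)+\varepsilon'/2\big)\le v'+\lambda'\big(c_{y'}(m)+\beta(m)+\varepsilon'/2\big).$$

Together with $\beta(m)\le\varepsilon'/2$, this proves (b). $\square$

### D.4. Proof for Lemma B.3

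This proof does not use $\mathcal E$. Set each $g_i$ to zero above $9$, and normalize so that $\|g_i\|\le1$. We prove by induction the bound $Q_j$, where $Q_0=e$ and $Q_{j+1}=qQ_j+18$. This suffices, because $q\ge140$ implies $Q_j\le3q^j$.

At level $0$,

$$\mathbb Eg_i(e^U/N)=\int_{1/N}^{e/N}g_i(x)\frac{dx}x\le\frac eN.$$

For the inductive step, condition on the history before budgeting phase $j$. The path is then fixed. Each $s_i(\tau)$ is piecewise of the form $Ce^\tau$, with upward jumps. Changing variables on each piece gives

$$\mathbb E\big[g_i(y_i^{j+1})\mid\text{history}\big]\le\int_\sigma^{s_i(1)}g_i(y_i^j+s)\frac{ds}s,\qquad\sigma=\varepsilon_J/N.$$

First consider the range $s>y_i^j$. There $x=y_i^j+s$ satisfies

$$\frac1s\le\frac2x\le\frac{2(y_i^j+s_i(1))}{x^2}.$$

Summed over players, this range contributes at most $2\sum_i(y_i^j+s_i(1))\le18$, by Lemma B.2.

The remaining range contributes at most $\tilde g_i(y_i^j)$, where

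$$\tilde g_i(y)=\int_\sigma^9\mathbb 1\{s\le y\}\,g_i(y+s)\frac{ds}s.$$

This function does not depend on the history of the attempt. For $s\le y$ we have $y^{-2}\le4(y+s)^{-2}$, so Fubini's theorem gives

$$\|\tilde g_i\|\le4\log(9/\sigma)\le4(\log9+8J^2)\le q.$$

The induction hypothesis applied to the $\tilde g_i$ gives the bound $qQ_j+18$. $\square$

### D.5. Proof for Lemma B.4

Let $m$ be the matching played at level $j$, and write $\lambda=\lambda_j$ and $\varepsilon=\varepsilon_j$. Define

$$\delta=v+\lambda\big(c_y(m)+\varepsilon\big)-a(m).$$

By Lemma B.2(b), $\delta\ge0$. We first show that

$$\max_iz_i\le38\quad\Longrightarrow\quad r(t)\le\theta\ \text{ and }\ \ell(t)\le\delta.\tag{7}$$

The price bound gives $\gamma(m)\ge\hat\gamma-\rho\log(38N)\ge\gamma^*-\theta$. Let $m'$ be any matching that hurts no player relative to $m$. Then $m'\subseteq\mathcal P$ by Lemma B.1, and $c_y(m')\le c_y(m)$. Lemma B.2(b) gives $a(m')-a(m)\le\delta$, proving (7).

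*Exploration rounds.* Abbreviate $c^-=c_y^-(m)$ and $\beta=\beta(m)$. Since $\lambda\ge1$, test (2) gives

$$0\le\delta\le v+\lambda(c^-+\varepsilon)-a^+(m)+\lambda\beta\le\lambda(G\beta-c^--\varepsilon).$$

Consequently,

$$c^-+\varepsilon\le G\beta,\qquad\delta\le\lambda G\beta.\tag{8}$$

Write $\beta=\bar w+\sum_ib_i$, where

$$b_i=(z_i^+-y_i)_+-(z_i^--y_i)_+\le2\omega_iz_i^-.$$

Call player $i$ *far* if $z_i^--y_i\ge4G\omega_iz_i^-$. By (8), far players contribute at most $c^-/(2G)\le\beta/2$ to $\sum_ib_i$.

Let $I$ be the set of other players with $b_i>0$. Each $i\in I$ has $z_i^+>y_i$ and $(1-4G\omega_i)z_i^-<y_i$. By (1), $4G\omega_i\le1/2$. It follows that

$$z_i^-\le2y_i,\qquad b_i\le4y_i\omega_i,\qquad d_i\le9G\omega_i\le2.$$

Hence

$$\beta\le2\bar w+8\sum_{i\in I}y_i\omega_i.\tag{9}$$

By (1) and $\sum_iy_i\le9$, this implies $G\beta\le74/8<10$. Thus $c^-\le10$, and every price satisfies $z_i\le2(y_i+c^-)\le38$. So (7) applies.

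The terms of (9) with $\omega_i<\varepsilon/(144G)$ total at most $\varepsilon/(2G)\le\beta/2$. All remaining terms are counted in $\xi$. Therefore $\beta\le4\bar w+16\xi$, and (7) and (8) give the claim.

*Commitment rounds.* By Lemma B.2(a), the played matching has $c_y^-(m)=0$ and $a^+(m)\ge v$. Its prices are at most $2y_i\le18$, so (7) applies.

Suppose first that $c_y(m)=0$. Every matching $m'$ that hurts no player then lies in $\mathcal P$ and has $c_y^-(m')=0$. It was therefore eligible, so $a(m')\le a^+(m)$ and $\ell(t)\le\bar w$.

Otherwise $I=\{i:z_i>y_i\}$ is nonempty. Each $i\in I$ has $z_i^-\le y_i<z_i\le z_i^+$, so $d_i\le\omega_i$ and $z_i-y_i\le2y_i\omega_i$. If no restart is called, each also has $\omega_i\ge N\varepsilon$, and thus $y_i\omega_i\ge\varepsilon$. All these players are counted in $\xi$, so $c_y(m)+\varepsilon\le3\xi$. Since $v\le a(m)+\bar w$, (7) gives

$$\ell(t)\le\delta\le\bar w+3\lambda\xi.\qquad\square$$
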